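# A Short Proof of the Query Lower Bound for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jamieson and Nowak showed that $\Omega(dn\log n)$ adaptively chosen comparisons of the form "is object $k$ nearer to $i$ or to $j$?" are needed to embed $n$ objects in $\mathbb{R}^d$ consistently with all such comparisons. We give a self-contained proof that rests on expanding one square. A distant landmark on each coordinate axis ranks the other objects by that coordinate, so finding an embedding requires sorting $d$ unrelated lists. The bound holds with an absolute constant for all $1\le d\le n$. As a complement, we show that the worst-case query complexity is $\Theta(n^2+dn\log n)$.**

## I. Introduction

Suppose $n$ objects sit at hidden positions $x_1,\dots,x_n\in\mathbb{R}^d$. We may pick three distinct objects, ask which of the first two is nearer to the third, and use the answer in choosing the next query. We must eventually produce positions that give the correct answer to every such query, asked or not.

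The main theorem of Jamieson and Nowak [1, Theorem 1] says that this takes $\Omega(dn\log n)$ queries. The purpose of this paper is to prove it as directly as possible. We write $d$ arbitrary permutations into the $d$ coordinates and observe that any correct output reveals all of them. The theorem then follows just as the lower bound for sorting does.

Section II describes earlier work and the ideas we borrow. Section III fixes the model, and Section III-A contains the entire proof. Sections III-B and IV take up the separate question of whether the bound is tight. Sections V and VI compare our proof with the original and note some extensions.

## II. Related work

The proof in [1] inserts the objects one at a time. The bisectors of $k$ points in general position form a hyperplane arrangement, whose cells are counted by a recursion taken from Coombs [2]. A further cited result estimates the solution of the recursion. An oracle that discloses exact positions then allows the costs of the insertions to be added. We know of no simpler published proof.

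The closest antecedent of our argument comes from social choice. Bogomolnaia and Laslier [3] showed that arbitrary rankings held by $d$ individuals can be represented by distances in $\mathbb{R}^d$. As we recall it, the device of placing the individuals far out along the axes is also theirs, and we claim no novelty for it. Our contribution is the observation that it can replace the whole argument of [1]. We verify it in full, in equation (1) below.

Two more recent constructions are related. Alon et al. [4] show that $\Omega(\min\{dn,n^2\})$ triplet comparisons can be shattered, which gives the bound without its logarithm. Maldonado et al. [5] realize every ordering of a certain set of $dn-\binom{d+1}{2}$ distances. Those orderings also compare disjoint pairs of objects, which a triplet query cannot do.

For tightness, we adapt the idea of Erickson's adversary for linear satisfiability problems [6]. We also combine Warren's bound on sign patterns [7] with a sorting theorem of Fredman [8]. Counting distance comparisons by sign patterns goes back to Bilu and Linial [9], and is also used in [4], [5].

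## III. The geometry of hard embeddings

Throughout, $n\ge3$ and logarithms are to base 2. An *embedding* is a point $x=(x_1,\dots,x_n)\in\mathbb{R}^{nd}$. A *query* asks, for distinct $i,j,k$, whether $\|x_i-x_k\|<\|x_j-x_k\|$. As in [1], embeddings in which some query is tied are excluded. Two embeddings are *equivalent* if they answer every query alike, and $N(n,d)$ denotes the number of equivalence classes.

Let $Q(n,d)$ be the least worst-case number of queries with which a deterministic adaptive algorithm can output an embedding equivalent to the hidden one. Any $n$ points lie in an affine subspace of dimension less than $n$, so $Q(n,d)=Q(n,n)$ for $d>n$. We therefore assume $1\le d\le n$.

### A. A lower bound from sorting

Seen from far away along an axis, objects are ordered by their coordinate on that axis alone. Different axes can therefore carry unrelated orders.

**Lemma 1.** *If $n=L+m$ with $1\le L\le d$ and $m\ge1$, then $N(n,d)\ge(m!)^L$.*

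*Proof:* Let $e_1,\dots,e_d$ be the standard basis. Given any permutations $\sigma_1,\dots,\sigma_L$ of $\{1,\dots,m\}$, place $m$ objects and $L$ landmark objects at

$$x_i=\sum_{a=1}^{L}\sigma_a(i)\,e_a\quad(1\le i\le m),\qquad x_{m+a}=-n^3e_a\quad(1\le a\le L).$$

Then

$$\|x_i-x_{m+a}\|^2=n^6+2n^3\sigma_a(i)+\|x_i\|^2. \tag{1}$$

Since $0\le\|x_i\|^2\le Lm^2<n^3$, landmark $a$ is strictly nearer to $x_i$ than to $x_j$ whenever $\sigma_a(i)<\sigma_a(j)$. A small perturbation keeps these strict inequalities and removes any ties in other queries, because ties lie on the zero sets of finitely many nonzero polynomials. The answers to the queries thus determine $\sigma_1,\dots,\sigma_L$, so the $(m!)^L$ choices give pairwise inequivalent embeddings. ■

**Theorem 1.** *Let $n\ge3$, $1\le d\le n$ and $L=\min\{d,\lfloor n/2\rfloor\}$. Then*

$$Q(n,d)\ \ge\ L\log\big((n-L)!\big)\ \ge\ \tfrac1{24}\,dn\log n .$$

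*Proof:* Put $m=n-L$. An algorithm that asks at most $q$ binary queries has at most $2^q$ possible outputs, and it needs one in every equivalence class. By Lemma 1, $q\ge L\log(m!)$.

For the second inequality, $L\ge d/3$, $m\ge n/2$ and $m\ge\sqrt n$. Also $(m!)^2=\prod_{i=1}^m i(m+1-i)\ge m^m$. Hence $\log(m!)\ge\frac m2\log m\ge\frac n8\log n$. ■

This completes the proof of the theorem of Jamieson and Nowak. Nothing below is needed for it.

### B. A quadratic obstruction on the line

It is conjectured in [1] that $O(dn\log n)$ queries also suffice. In the worst case this fails for small $d$, because a single exceptional answer can be hidden among quadratically many queries.

**Theorem 2.** *For $n\ge4$ and every $d\ge1$, $Q(n,d)\ge\lfloor n/4\rfloor^2-1$.*

*Proof:* Let $m=\lfloor n/4\rfloor$, and let $\varepsilon>0$ be sufficiently small in terms of $n$. For each $(s,t)\in\{1,\dots,m\}^2$, place three groups of objects on a line in $\mathbb{R}^d$:

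$$\begin{aligned}
a_i&=-2n+2i+\varepsilon(i-s)^2 &&(1\le i\le m),\\
b_j&=2n+2j+\varepsilon(j-t)^2 &&(1\le j\le m),\\
c_k&=k+\varepsilon^2k^2 &&(1\le k\le n-2m).
\end{aligned}$$

Their order along the line does not depend on $(s,t)$. For distinct objects $u,v,w$,

$$|u-w|^2-|v-w|^2=(u-v)(u+v-2w),$$

so it is enough to examine the sign of $D=u+v-2w$. If $D$ is nonzero at $\varepsilon=0$, then its sign does not depend on $(s,t)$.

Suppose $D$ vanishes at $\varepsilon=0$. There, each position is an offset $-2n$, $0$ or $2n$ plus a number in $[1,n]$. These numbers contribute less than $2n$ to $D$ in absolute value, so the offsets must cancel. This leaves two cases.

1. All three objects belong to one group. Then $u,v,w$ have indices $p-h,\ p+h,\ p$ with $h\ne0$. So $D$ equals $2\varepsilon h^2$ or $2\varepsilon^2h^2$, and is positive for every $(s,t)$.
2. We have $\{u,v\}=\{a_i,b_j\}$ and $w=c_{i+j}$. Then
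$$D=\varepsilon\big[(i-s)^2+(j-t)^2\big]-2\varepsilon^2(i+j)^2,$$
which is negative if $(i,j)=(s,t)$ and positive otherwise.

Thus the $m^2$ embeddings have no ties, and they differ only on the queries "is $c_{i+j}$ nearer to $a_i$ or to $b_j$?" The answer is $b_j$ exactly when $(i,j)=(s,t)$. Let an adversary answer $a_i$ to each of these queries and give the common answer to all others. After at most $m^2-2$ queries, two inequivalent embeddings remain consistent with every answer. ■

## IV. A matching query selection algorithm

Theorems 1 and 2 together give the correct order. To show this we use two published results.

- *Warren* [7]: if $T\ge p$, then $T$ real polynomials of degree at most 2 in $p$ variables take at most $(8eT/p)^p$ sign vectors with no zero entry.
- *Fredman* [8]: if a total order on $r$ elements is known to belong to a given set $\Gamma$, then it can be identified with at most $\log|\Gamma|+2r$ adaptive pairwise comparisons.

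**Theorem 3.** *Uniformly for $1\le d\le n$, $Q(n,d)=\Theta(n^2+dn\log n)$.*

*Proof:* Only the upper bound remains. Each query tests the sign of a quadratic polynomial in $dn$ variables. Repeating some of these polynomials so that there are exactly $n^3$, we obtain from Warren's bound

$$\log N(n,d)\le dn\log(8en^2/d). \tag{2}$$

Order the $n(n-1)$ pairs $(k,i)$ with $i\ne k$ first by $k$ and then by $\|x_i-x_k\|$. The total orders that arise correspond one-to-one to the equivalence classes. Comparing two pairs costs one query if they have the same $k$, and nothing otherwise. By Fredman's theorem, $\log N(n,d)+2n^2$ queries identify the class, and we output a fixed representative of it. ■

## V. Discussion

The proof in Section III-A needs no hyperplane arrangement, recursion, asymptotic cell count or oracle, and it invokes no outside result. It specifies all the hard instances at once, so there are no successive stages whose costs must be combined.

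The theorem in [1] specifies no constant. For fixed $d$, its proof yields about $2dn\log n$, while Theorem 1 yields about $dn\log n$. Theorem 2 more than makes up this difference. Indeed, no count of equivalence classes can give more than the right side of (2). For large $n$ and $d\le n/(100\log n)$, Theorem 2 exceeds that quantity. For larger $d$ with $d=o(n)$, the quantity is $(1+o(1))\,dn\log n$, which Theorem 1 attains to leading order.

## VI. Closing remarks and extensions

Theorem 1 uses only the fact that each answer is one bit, so it also covers quadruple comparisons and arbitrary yes-or-no questions. The perturbation in Lemma 1 can be chosen to put the points in general position.

The bound also holds for randomized algorithms. For each setting of its coins, an algorithm making at most $q$ queries is correct on at most $2^q$ of the $(m!)^L$ embeddings of Lemma 1. Success probability $1/2$ on every input therefore forces $q\ge L\log(m!)-1$.

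By Theorem 3, the conjectured rate $O(dn\log n)$ holds in the worst case exactly when $d=\Omega(n/\log n)$. The instances of Theorem 2 are very close to degenerate, however, and we make no claim about the conjecture for randomly drawn points.
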